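# Exact Identifiability of Causal Temporal Relationships with Signal-Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering instantaneous causal effects from a time series requires some restriction on how noise enters the system. Gong et al. (2022) proved that their model, Rhino, is identifiable when the noise is additive, its law depends on the history alone, and every instantaneous effect is non-invertible. We remove additivity and determine where non-invertibility is needed. In our model the parents of a variable are combined into a scalar signal, and the law of the variable given the signal and the history is an unknown nonparametric kernel. Outside an explicit list of exceptional edges, we find all graphs that generate the observed distribution, without assuming faithfulness. The graph is unique if and only if the signal has a critical point along each edge from an instantaneous root into a node with no other instantaneous parent. All other effects may be invertible, and even linear. Rhino's assumptions exclude exceptional edges, so its identifiability theorem is a special case.

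## 1 Introduction

A multivariate time series carries two kinds of causal information. Lagged effects are oriented by time. Effects that act within one sampling interval are not, and their direction must be inferred from the distribution. Functional causal models do this by restricting how a variable is generated from its parents and its noise.

The usual restrictions raise three difficulties: (1) the spread and shape of the noise often change with the current level of the signal; (2) the form of this change is rarely known; (3) many effects are monotone, and hence invertible. For example, a gene may respond monotonically to its regulators, while the variance and skewness of its expression vary with the strength of the response.

Rhino (Gong et al., 2022) lets the noise depend flexibly on the past. Its identifiability theorem does not allow the noise to depend on the present, and it excludes invertible effects. Later work admits instantaneous dependence through a scale factor (Rahmani & Frossard, 2025; Xia et al., 2026) or through the parameters of a prescribed family (Bodik & Chavez-Demoulin, 2023). We ask what can be identified when the dependence of the noise on the signal has no prescribed form. Our contributions are:

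- We show that Rhino's identifiability theorem needs no additive structure, either in the true model or in its competitors.
- For models with no exceptional edge, we give the exact set of observationally equivalent graphs. This yields a necessary and sufficient condition for identifiability, which involves only certain edges leaving the roots.
- We solve the functional equation for reversing an edge into a node with several parents. It has exactly three local normal forms. We also give a condition on the noise that excludes exceptional edges for all smooth signals.

## 2 Background

**Temporal structural equation models (SEMs).** Let $X_t\in\mathbb R^D$, and let $H=(X_{t-1},\dots,X_{t-K})$ be the history. A temporal SEM has the form

$$X_t^i=\Psi_i\big(X_t^{\mathrm{pa}(i)},H,\epsilon_t^i\big). \tag{1}$$

Here $\mathrm{pa}(i)$ is the set of instantaneous parents of $i$ in a directed acyclic graph $G_0$. The noises are independent of each other and of $H$. The transition density therefore factorizes as

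$$p(x\mid h)=\prod_i p_i(x_i\mid x_{\mathrm{pa}(i)},h).$$

A coordinate of $h$ is a *lagged parent* of $i$ unless $p_i$ agrees almost everywhere with a function that does not involve that coordinate. This is the graph prescribed by causal minimality. The *temporal graph* consists of $G_0$ and the lagged edges. Unless qualified, the words edge, parent, child and root refer to $G_0$.

Two models are *equivalent* if they induce the same law of $(H,X_t)$. A graph is *identifiable* in a class if all equivalent models in that class share it. We work at a single time $t$, so stationarity is not needed.

**Rhino.** Gong et al. (2022) study the case

$$X_t^i=f_i\big(X_t^{\mathrm{pa}(i)},H\big)+g_i(H,\epsilon_t^i). \tag{2}$$

Their Theorem 1 gives identifiability under the Markov property, minimality, sufficiency, a finite log-density and three further conditions:

- **(R1)** All functions and densities are three times differentiable.
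- **(R2)** Each $f_i$ is non-linear and non-invertible in each instantaneous parent.
- **(R3)** The second derivative of each log noise density has only isolated zeros.

As in their proof, we read (R2) with the remaining arguments held fixed, and we take the derivative in (R3) with respect to the value of the additive noise.

## 3 Temporal models with signal-dependent noise

### 3.1 Model formulation

We consider

$$X_t^i=\Phi_i\Big(f_i\big(X_t^{\mathrm{pa}(i)},H\big),\,H,\,\epsilon_t^i\Big), \tag{3}$$

where the scalar *signal* $f_i$ and the map $\Phi_i$ are both unknown. Let $k_i(y\mid s,h)$ be the density of $\Phi_i(s,h,\epsilon_t^i)$, and put

$$\kappa_i(y,s,h)=\partial_y\partial_s\log k_i(y\mid s,h).$$

A set is *non-null* if it is not contained in a Lebesgue null set.

**Assumption 1 (Positive history density).** $H$ has a positive density.

**Assumption 2 (Regularity).** The functions $f_i$ and $k_i$ are jointly measurable. For each $h$, the signal $f_i(\cdot,h)$ is $C^2$ with values in an open interval $I_i$, and $k_i(\cdot\mid\cdot,h)$ is positive and $C^2$ on $\mathbb R\times I_i$.

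**Assumption 3 (Non-degeneracy).** For each $h$ and each non-root $i$, the function $\kappa_i(\cdot,\cdot,h)$ does not vanish identically on any segment parallel to the $y$-axis or the $s$-axis.

**Assumption 4 (Minimality).** For each edge $j\to i$, we have $\partial_jf_i(\cdot,h)\not\equiv0$ for a non-null set of $h$.

A model (3) that satisfies Assumptions 1–4 is called *admissible*.

For Rhino with log noise density $b$, we have $\kappa_i=-b''(y-s)$, so Assumption 3 is weaker than (R3). The assumption also holds for every kernel with $\kappa_i>0$. Thus, at each history, an unknown function of two variables takes the place of Rhino's noise density.

One more assumption is used only to construct equivalent models.

**Assumption 5 (Regular marginals).** For almost every $h$, each function $q_i(x_i\mid h)=\int p(x\mid h)\,dx_{-i}$ is finite and $C^2$.

### 3.2 Folded, free and exceptional edges

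Fix an edge $j\to i$. Write $x=x_j$, $y=x_i$ and $z=x_{\mathrm{pa}(i)\setminus\{j\}}$, and suppress $h$. The *interaction* along the edge is

$$w_{ji}(x,y,z)=\partial_x\partial_y\log p_i=\kappa_i\big(y,f_i(x,z)\big)\,\partial_xf_i(x,z). \tag{4}$$

This is a conditional version of the local dependence function of Holland & Wang (1987).

**Definition 3.1.** The edge $j\to i$ is *folded* if, for a non-null set of $h$, there is a $z$ such that $f_i(\cdot,z)$ is non-constant and has a critical point. The edge is *free* if it is not folded and $\mathrm{pa}(i)=\{j\}$.

By Rolle's theorem, (R2) makes every edge folded.

A *box* is a product of non-empty open intervals, and *smooth* means $C^\infty$. A box of values $(x,y,z)$ is *regular* if $f_i$ is smooth on it, $\kappa_i$ is smooth near the corresponding points $(y,f_i(x,z))$, and neither $\partial_xf_i$ nor $\nabla_zf_i$ has a zero in it.

**Definition 3.2.** An edge $j\to i$ that is not folded is *exceptional* in either of two cases.

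**(i)** The node $i$ has several parents and, for almost every $h$, every regular box contains a box on which $w_{ji}=\partial_x\partial_y\Theta$. Here $\Theta$ has one of the following *normal forms*, with smooth constituent functions and a constant $c$:

$$\Theta=\psi\big(F(x)+B(y)+C(z)\big), \tag{E1}$$

$$\Theta=F(x)\,B(y)\,C(z), \tag{E2}$$

$$\Theta=c\log\big|m_0(z)+m_1(z)F(x)+m_2(z)B(y)+m_3(z)F(x)B(y)\big|. \tag{E3}$$

This case includes edges for which no regular box exists.

**(ii)** We have $\mathrm{pa}(i)=\{j\}$, and there is another edge $e$ with the following properties. It is either $l\to j$, or $j\to l$ with $i\notin\mathrm{pa}(l)$. For almost every $h$ and all values of the other variables, $w_{ji}$ and $w_e$ are linearly dependent as functions of $x_j$.

**Definition 3.3.** For a root $r$, let $T_r$ consist of $r$ and the nodes reachable from $r$ along free edges. A *re-rooting* of $G_0$ chooses one node $n_r\in T_r$ for each root $r$ and reverses the path from $r$ to $n_r$.

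The sets $T_r$ are disjoint trees, so there are $\prod_r|T_r|$ re-rootings, including $G_0$ itself.

## 4 Theoretical Considerations

### 4.1 Structural identifiability

**Theorem 1 (Exact identifiability).** Consider an admissible model with no exceptional edge.

**(a)** The instantaneous graph of every equivalent admissible model is a re-rooting of $G_0$. Each node outside the reversed paths has the same conditional density and the same lagged parents in both models.

**(b)** Under Assumption 5, every re-rooting is the instantaneous graph of an equivalent admissible model.

Consequently, under Assumption 5, exactly $\prod_r|T_r|$ temporal graphs generate the observed law. The temporal graph is identifiable **if and only if** every edge from a root into a node with no other parent is folded.

The competing model in (a) only has to be admissible. It may have exceptional edges, and its kernels need not resemble the true ones.

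*Sketch of proof.* The full argument is in Appendix A and has three steps.

**Folded edges cannot be reversed.** A critical point makes the interaction vanish along a line on which the cause is constant. Under Assumption 3, a non-zero interaction never vanishes along a line on which the effect is constant.

**Reversing an edge into a node with several parents forces a normal form.** Varying a second parent produces an infinitesimal symmetry of $\kappa_i\,dy\,ds$. The three normal forms correspond to non-constant, zero and constant non-zero curvature of this Lorentzian metric.

**Generalization to the whole graph.** We remove nodes in reverse topological order of the competing graph. Each removed node is either a sink of what remains of the true graph, or a root of it attached by a single free edge. The reversed edges therefore form paths that start at roots. Conversely, Bayes' rule reverses any such path within the model class. ∎

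### 4.2 Consequences and relations to other methods

A folded edge is neither free nor exceptional. This gives the first consequence.

**Corollary 1 (Additivity is unnecessary).** An admissible model whose edges are all folded is identifiable among all admissible models. In particular, a model satisfying Theorem 1 of Gong et al. (2022) is identifiable in the larger class (3).

Exceptional edges can also be excluded through the noise. Call a smooth function $\kappa(y,s)$ *shift-free* if there is no open rectangle on which

$$\partial_s\big(\xi(s)\kappa\big)=\partial_y\big(v(y)\kappa\big) \tag{5}$$

holds with smooth $\xi,v$ and with $\xi$ nowhere zero. Additive noise satisfies (5) with $\xi=1$ and $v=-1$. So the condition asks that the noise not be additive, even locally and after a change of coordinates.

**Corollary 2 (Arbitrary smooth signals).** Consider an admissible model. Suppose that, for a non-null set of $h$, every $f_i$ is smooth and depends on each of its parents, and $\kappa_i$ is shift-free for every non-root $i$. Then no edge is exceptional, so Theorem 1 applies.

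For folded edges, the scalar signal can be dropped as well. In the next statement, a *slice* is a function $w_{ji}(\cdot,\cdot,z)$ at a fixed history, where $w_{ji}=\partial_x\partial_y\log p_i$.

**Theorem 2 (General SEMs).** Consider the class of SEMs (1) that satisfy Assumption 1 and the following conditions:

1. Each $p_i$ is measurable, positive, and $C^2$ in the instantaneous variables.
2. Each edge has $w_{ji}\not\equiv0$ for a non-null set of $h$.
3. A slice that vanishes on a line $y=\text{const}$ vanishes identically.

Suppose that a model in this class has, for each edge and a non-null set of $h$, a non-zero slice that vanishes on a line $x=\text{const}$. Then its temporal graph is identifiable in the class.

**Relation to other methods.** Model (3) contains Rhino and its history-dependent post-nonlinear extension. It also contains location-scale models whose scale is a function of the location and the history. If the location and scale are unrelated functions of several parents, the model falls under Theorem 2 when that theorem's conditions hold. A smaller class of competitors may orient edges that are free or exceptional here, so the necessity statement in Theorem 1 refers to the class (3).

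## 5 Related Work

Three lines of work are closest to ours. The first assumes additive noise, possibly followed by an invertible distortion. Hoyer et al. (2008) derived differential constraints on reversible pairs from mixed derivatives of the log-density. Zhang & Hyvärinen (2009, Corollary 10) showed that non-invertibility identifies a post-nonlinear pair, confirming an observation of Friedman & Nachman (2000). Rhino's theorem rests on that corollary and on the multivariate and temporal arguments of Peters et al. (2011; 2013). Our induction borrows from Peters et al. (2011; 2014) the device of comparing a sink of one graph with its last child in the other. Rothenhäusler et al. (2018) describe exact equivalence classes for partially linear models with additive Gaussian noise.

The second line lets the noise depend on instantaneous parents in a prescribed way. It includes location-scale models (Khemakhem et al., 2021; Immer et al., 2023; Xia et al., 2026), their temporal version FANTOM (Rahmani & Frossard, 2025), and conditionally parametric models (Bodik & Chavez-Demoulin, 2023). These results start from a class in which cause-effect pairs are typically identifiable. That route is unavailable for (3), where a pair joined by an unfolded edge is reversible. We use the other parents of a node to orient such edges.

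The third line studies low-dimensional summaries of the parents. Chicharro et al. (2020) obtain orientation rules from the conditional independences that sufficient statistics create, under a faithfulness assumption. Bing et al. (2026) study and estimate causal bottlenecks for a given graph. Our reversal equation is also related to the compatibility problem for conditional distributions (Arnold et al., 2001), in which exponential-family interactions like (E2) are classical. To our knowledge, neither the equivalence class in Theorem 1 nor the classification behind it has been given before.

## 6 Examples

The calculations for this section are in Appendix C.

### 6.1 A noise law that works for every smooth signal

Let the noises be standard Gaussian, let $\sigma_i>0$, and take

$$X_t^i=f_i+\sigma_i(H)\,e^{-f_i/2}\,\epsilon_t^i. \tag{6}$$

This kernel is non-degenerate and shift-free, and Assumption 5 holds automatically. Under Assumption 1, Theorem 1 therefore applies to all smooth signals that depend on each of their parents.

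For instance, take linear signals with non-zero coefficients on a complete graph with $D\ge2$ nodes. Every edge violates (R2). Yet exactly two graphs fit, and their instantaneous parts differ only in the edge between the first two nodes. With constant noise variances, all $D!$ orders would fit.

### 6.2 The exclusions cannot be dropped

**Non-degeneracy.** The density proportional to $\exp(-x^2-y^2-x^2y^2)$ has Gaussian conditionals (Gelman & Meng, 1991). It has the form (3) in both directions, with folded signals $x^2$ and $y^2$. Here $\kappa=-2y$ vanishes on a line, so Assumption 3 fails.

**Exceptional edges of type (i).** Each of (E1)–(E3) occurs in a pair of equivalent admissible models that disagree on an edge into a node with two parents.

**Exceptional edges of type (ii).** In the linear Gaussian chain $1\to2\to3$, the interactions are constant, and $2\to3$ is the only exceptional edge. The order $(1,3,2)$ gives an equivalent model with a different skeleton.

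## 7 Conclusion

The identifiability of Rhino does not depend on additive noise. It persists when the whole conditional law varies nonparametrically with the instantaneous signal. In the absence of exceptional edges, the only ambiguity is the position of each root within its tree of free edges. These are population-level results. Finite-sample guarantees, and the full equivalence class when exceptional edges are present, remain open.

## 8 Reproducibility Statement

Appendix A proves Theorems 1 and 2, Appendix B proves the corollaries, and Appendix C verifies the examples. Beyond standard analysis, the proofs use two classical facts, which are stated in Appendix A.2. They do not rely on any earlier identifiability theorem.

## Appendix A. Structural Identifiability

Sections A.1 and A.2 treat one edge at a fixed history. There we drop node indices and write partial derivatives as subscripts. Section A.3 passes to the whole graph, and Section A.4 constructs the equivalent models.

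### A.1 Zero lines of the interaction

**Lemma 1.** Under Assumptions 2 and 3, the following hold for every $z$.

**(a)** $w(x,\cdot,z)\equiv0$ if and only if $f_x(x,z)=0$.

**(b)** If $w(\cdot,y_0,z)\equiv0$ for some $y_0$, then $w(\cdot,\cdot,z)\equiv0$.

*Proof.* Part (a) follows from (4), since $\kappa(\cdot,s)\not\equiv0$ for every $s$. For (b), suppose that $f_x(x_0,z)\ne0$. Then $\kappa(y_0,f(x,z))=0$ for all $x$ near $x_0$, so $\kappa(y_0,\cdot)$ vanishes on an interval. This contradicts Assumption 3. Hence $f_x(\cdot,z)\equiv0$. ∎

By (a), Assumption 4 says that each edge has $w\not\equiv0$ for a non-null set of histories. Likewise, an edge is folded exactly when, for a non-null set of histories, some non-zero slice vanishes on a line $x=\text{const}$.

### A.2 Reversing an edge into a node with several parents

We use two classical facts.

- **Liouville's equation** (Liouville, 1853). Suppose that $\kappa(y,s)$ is smooth and nowhere zero, and that $\partial_y\partial_s\log|\kappa|=R\kappa$ for a constant $R\neq0$. Then locally
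$$\kappa=\frac2R\,\frac{A'(s)B'(y)}{(A(s)+B(y))^2}$$
for smooth functions $A$ and $B$.
- **The Schwarzian derivative.** For a smooth $f$ with $f_x\ne0$, put $n=\log|f_x|$ and $\mathcal Sf=n_{xx}-\tfrac12n_x^2$. Two functions with the same Schwarzian on an interval differ by composition with a fractional linear map.

**Lemma 2 (Normal forms).** Let Assumption 3 hold, and let $U$ be a regular box.

**(a)** Suppose that on $U$

$$w(x,y,z)=\lambda\big(x,g(y,z)\big)\,g_y(y,z), \tag{7}$$

where $\lambda$ is continuous and $g$ is $C^1$. Then $w$ has one of the normal forms (E1)–(E3) on a sub-box. Moreover, (5) has a solution with $\xi$ nowhere zero on some rectangle.

**(b)** If $w$ has a normal form on $U$, then it has a representation (7) on a sub-box.

The proof follows the classical analysis of surfaces with infinitesimal isometries. In that language, (9) below is Killing's equation, and $R$ is a constant multiple of the curvature.

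*Proof of (a).* By Assumption 3, we may shrink $U$ so that $w$ has no zero. Then $g_y\ne0$ on $U$. For each coordinate $z_a$ of $z$, put $v_a(y,z)=g_{z_a}/g_y$.

Let $\Lambda$ be an antiderivative of $\lambda$ in its second argument. By (7),

$$\int_{y_0}^y w(x,u,z)\,du=\Lambda(x,g(y,z))-\Lambda(x,g(y_0,z)).$$

Differentiating in $z_a$ gives $\int_{y_0}^yw_{z_a}\,du=[v_aw]_{y_0}^y$. Since $w$ is smooth and non-zero, $v_a$ is smooth in $y$, and

$$w_{z_a}=\partial_y(v_aw). \tag{8}$$

Since $f_x\ne0$, we can use $s=f(x,z)$ as a local coordinate in place of $x$. We work on a product $Q\times Z$, where $Q$ is a rectangle of values $(y,s)$ and $Z$ is a box. Any smaller product corresponds to an open subset of $U$, which contains a box. So we may shrink $Q$ and $Z$ freely.

Define smooth functions $\xi_a(s,z)$ by $f_{z_a}=\xi_a(f,z)$. Since $\nabla_zf\neq0$, we may assume that some $\xi_b$ has no zero. From $w=\kappa(y,f)f_x$ we get $w_{z_a}=f_x\,\partial_s(\xi_a\kappa)$. Hence (8) becomes

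$$\partial_s(\xi_a\kappa)=\partial_y(v_a\kappa). \tag{9}$$

Taking $a=b$ and fixing $z$ proves the claim about (5).

Put $\mu=\log|\kappa|$ and $R=\mu_{sy}/\kappa$. Dividing (9) by $\kappa$ gives

$$\partial_s\xi_a+\xi_a\mu_s=\partial_yv_a+v_a\mu_y. \tag{10}$$

Applying $\partial_s\partial_y$ to (10) gives $\partial_s(\xi_a\kappa R)=\partial_y(v_a\kappa R)$. Subtracting $R$ times (9) and dividing by $\kappa$, we obtain

$$\xi_aR_s=v_aR_y. \tag{11}$$

There are three cases.

**$R$ is not constant on $Q$.** Shrink $Q$ so that $\nabla R$ has no zero. By (11) with $a=b$, a zero of $R_y$ would also be a zero of $R_s$. So $R_y\ne0$ on $Q$.

Suppose that $R_s\equiv0$ on $Q$. Then $v_b\equiv0$, so $\xi_b\kappa$ does not depend on $s$, by (9). This gives $\mu_{sy}=0$ and $R\equiv0$, a contradiction. We may therefore shrink $Q$ so that $R_s\ne0$ as well.

Fix $z_0\in Z$, and put $\xi=\xi_b(\cdot,z_0)$ and $v=v_b(\cdot,z_0)$. By (11), $v$ has no zero, and

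$$\frac{\xi_a(s,z)}{\xi(s)}=\frac{v_a(y,z)}{v(y)}.$$

The common value depends on $z$ alone. Choose $A$ and $B$ with $A'=1/\xi$ and $B'=1/v$. Then no $\partial_{z_a}A(f)$ depends on $x$, so $A(f)=F(x)+C(z)$ on a box.

Equation (9) at $(b,z_0)$ says that $(\xi\partial_s-v\partial_y)(\xi v\kappa)=0$. In the coordinates $(A,B)$, the function $\xi v\kappa$ thus has equal partial derivatives. Hence $\xi v\kappa=\psi''(A+B)$ for a smooth $\psi$. It follows that $w=\psi''(F+B+C)F'B'$, which is (E1).

**$R\equiv0$.** Now $\kappa=A'(s)B'(y)$ for some smooth $A$ and $B$. The left side of (10) does not depend on $y$, and the right side does not depend on $s$. So both depend on $z$ alone. At $s=f$, the left side equals $\partial_{z_a}\log|\partial_xA(f)|$. Hence $\partial_xA(f)=F'(x)C(z)$ on a box. Then $w=F'B'C$, which is (E2).

**$R$ is a non-zero constant.** Apply Liouville's formula, and replace the signal $f$ by $A(f)$. The function $w$ is unchanged, so (10) holds for the new signal, with $\kappa=(2/R)B'/(s+B)^2$.

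Multiplying (10) by $s+B$ shows that $(s+B)\partial_s\xi_a-2\xi_a$ is affine in $s$. Differentiating twice in $s$ gives $\partial_s^3\xi_a=0$. For $n=\log|f_x|$ we have $n_{z_a}=(\partial_s\xi_a)(f,z)$. Therefore

$$\partial_{z_a}\mathcal Sf=n_{xxz_a}-n_xn_{xz_a}=(\partial_s^3\xi_a)\,f_x^2=0.$$

With $F=f(\cdot,z_0)$, it follows that on a box

$$f=\frac{m_0(z)+m_1(z)F}{m_2(z)+m_3(z)F}.$$

The coefficients can be chosen smooth, because a fractional linear map is determined smoothly by its value and first two derivatives at a point. Finally,

$$w=-\tfrac2R\,\partial_x\partial_y\log|f+B|.$$

The denominator $m_2+m_3F$ does not involve $y$, so clearing it gives (E3).

*Proof of (b).* It suffices to write $\Theta$ as a function of $(x,g(y,z))$ plus a function of $(y,z)$. For (E1), take $g=B+C$. For (E2), take $g=BC$. For (E3), the function $m_1+m_3B$ is not identically zero, since $w\not\equiv0$. On a sub-box where it has no zero, take $g=(m_0+m_2B)/(m_1+m_3B)$. ∎

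### A.3 Generalizing to the whole graph

*Proof of Theorem 1(a).* We mark the competing model with bars. By continuity, for almost every $h$ the two transition densities agree at every $x$. All identities below hold for such $h$.

Fix a topological order for each graph. We remove nodes one at a time, in reverse order of $\bar G_0$. Let $S$ be the set of remaining nodes. The density of $X_t^S$ given $h$ is

$$p_S=\prod_{i\in S}\bar p_i. \tag{12}$$

We show by induction that also

$$p_S=\prod_{i\in S\setminus O}p_i\ \prod_{i\in O}q_i(x_i\mid h). \tag{13}$$

Here every node of $S\setminus O$ has all its $G_0$-parents in $S$. Every node of $O$ has a single $G_0$-parent, which has been removed. Each $q_i$ is a positive $C^2$ density. At the start, $O$ is empty.

Let $j$ be the next node to be removed. In (12), only $\bar p_j$ involves $x_j$. So for each $l\in S\setminus\{j\}$,

$$\partial_j\partial_l\log p_S=\partial_j\partial_l\log\bar p_j=\bar\kappa_j(x_j,\bar f_j)\,\partial_l\bar f_j. \tag{14}$$

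**Case 1: $j$ has no $G_0$-child in $S$.** The factor of $j$ is then the only one in (13) that involves $x_j$. This factor and $\bar p_j$ both equal the conditional density of $x_j$ given $x_{S\setminus\{j\}}$. Taking mixed derivatives and using minimality in both models gives

$$\overline{\mathrm{pa}}(j)=\mathrm{pa}(j)\cap S.$$

Integrating out $x_j$ preserves the form (13).

**Case 2: $j$ has a $G_0$-child in $S$.** Let $i$ be the last such child in the order of $G_0$. The factors of (13) that involve $x_j$ belong to $j$ and its children. Among these, only $p_i$ involves $x_i$. So (14) gives

$$w_{ji}=\partial_j\partial_i\log\bar p_j. \tag{15}$$

By minimality, $i\in\overline{\mathrm{pa}}(j)$, and the right side of (15) is $\bar w_{ij}$. We draw three conclusions.

*The edge $j\to i$ is not folded.* Otherwise, a non-zero slice of $\bar w_{ij}$ would vanish on a line $x_j=\text{const}$. In the competing model $x_j$ is the effect, so this contradicts Lemma 1(b).

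*The node $j$ is the only parent of $i$.* Suppose that $i$ has other parents. Fix the variables of $S$ outside $\mathrm{pa}(i)\cup\{i\}$. Then (15) is a representation (7), with $\lambda=\bar\kappa_j$ and $g=\bar f_j$. By Lemma 2(a), every regular box contains a box with a normal form. So the edge is exceptional of type (i), contrary to hypothesis.

*The node $i$ is the only $G_0$-neighbour of $j$ in $S$.* Suppose not. If $j$ has other children in $S$, let $l$ be the last of them and let $e$ be the edge $j\to l$. In this case $i\notin\mathrm{pa}(l)$, because $l$ precedes $i$. If $j$ has no other child in $S$, let $l$ be a parent of $j$ in $S$ and let $e$ be the edge $l\to j$.

In both cases $p_i$ does not involve $x_l$. The only factor of (13) that involves both $x_j$ and $x_l$ is therefore that of the head of $e$. Thus $w_e=\partial_j\partial_l\log p_S$. Now fix all variables except $x_j$. By (14), both $w_e$ and $w_{ji}$ are constant multiples of the function $x_j\mapsto\bar\kappa_j(x_j,\bar f_j)$. So $j\to i$ is exceptional of type (ii), again contrary to hypothesis.

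It follows that $j\to i$ is free, and that $\partial_j\partial_l\log p_S=0$ for all $l\in S\setminus\{i,j\}$. By minimality of the competitor, $\overline{\mathrm{pa}}(j)=\{i\}$.

The factor of $j$ in (13) is a density $q_j(x_j\mid h)$. Integrating out $x_j$ replaces $q_jp_i$ by the density $q_i=\int q_jp_i\,dx_j$. This function equals $p_{S\setminus\{j\}}$ divided by the remaining factors, so it is positive and $C^2$ by (12). We add $i$ to $O$, and the induction continues.

**Comparing the graphs.** Each pair of nodes is examined when the first of the two is removed. In Case 1, the edges between $j$ and the remaining nodes agree in the two graphs. In Case 2, there is exactly one such edge in each graph. It is free in $G_0$ and reversed in $\bar G_0$.

Thus the graphs have the same skeleton. Each node is the tail of at most one reversed edge and the head of at most one. The tail of a reversed edge is either a root of $G_0$ or the head of another reversed edge. Hence the reversed edges form disjoint paths of free edges that start at roots, and $\bar G_0$ is a re-rooting.

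A node $j$ outside these paths never enters $O$ and is removed in Case 1. So $\bar p_j=p_j$, and its lagged parents agree in the two models. ∎

*Proof of Theorem 2.* Run the same induction. Neither Case 1 nor the derivation of (15) uses the scalar signal. If Case 2 occurred, (15) would give a non-zero slice of $\bar w_{ij}$ that vanishes on a line where its effect $x_j$ is constant. This contradicts condition 3 for the competitor. So only Case 1 occurs, and all parent sets and conditional densities agree. ∎

### A.4 Every re-rooting occurs

*Proof of Theorem 1(b).* Consider a path of free edges that starts at a root, and let $j\to i$ be one of its edges. By Tonelli's theorem, the marginals of Assumption 5 satisfy

$$q_i(y\mid h)=\int q_j(x\mid h)\,p_i(y\mid x,h)\,dx.$$

Discard a Borel null set of histories, so that Assumption 5 holds and each signal $f_i(\cdot,h)$ along the path is either constant or has no critical point. On the discarded set, use zero signals and additive standard Gaussian noise for the nodes of the path. At every other history, define a reversed mechanism as follows.

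If $f_i(\cdot,h)$ has no critical point, put

$$\bar f_j(y,h)=y,\qquad \bar k_j(x\mid s,h)=\frac{q_j(x\mid h)\,k_i(s\mid f_i(x,h),h)}{q_i(s\mid h)}.$$

This is a positive $C^2$ kernel, and

$$\bar\kappa_j(x,s)=\kappa_i\big(s,f_i(x)\big)\,\partial_xf_i(x).$$

Since $f_i(\cdot,h)$ is a diffeomorphism onto its image, Assumption 3 holds.

If $f_i(\cdot,h)$ is constant, put $\bar f_j=0$ and $\bar k_j(x\mid s,h)\propto q_j(x\mid h)\,e^{s\tanh x}$. Then $\bar\kappa_j=\operatorname{sech}^2x>0$.

These definitions are measurable in $h$. In both cases $q_jp_i=q_i\bar p_j$. The first case occurs for a non-null set of histories, so the reversed edge satisfies Assumption 4.

Apply the identity $q_jp_i=q_i\bar p_j$ successively along each chosen path, and give the last node of the path its marginal density. Keep all other mechanisms. The product of the conditional densities is unchanged. The new graph is acyclic, because no node on a path has a parent outside that path. Each new kernel is realized in the form (3) by its quantile function and uniform noise. This proves (b).

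Finally, $\bar p_i$ is the conditional density of $X_t^i$ given its instantaneous parents and $H$. So the observed law and the instantaneous graph determine the lagged edges. The number of temporal graphs is therefore $\prod_r|T_r|$. It equals one exactly when no free edge leaves a root. ∎

## Appendix B. Proofs of the corollaries

*Proof of Corollary 1.* If all edges are folded, then none is exceptional and $T_r=\{r\}$ for every root. Theorem 1(a) gives identifiability.

For Rhino, the finite log-density and (R1) give Assumptions 1 and 2. Condition (R3) gives Assumption 3, since $\kappa_i=-b''(y-s)$. Causal minimality gives Assumption 4. By (R2) and Rolle's theorem, every edge is folded. ∎

**Remark.** In Corollary 1, additive competitors need not satisfy Assumption 3. Any positive $C^2$ noise density $e^b$ is allowed. To see this, consider a history at which Case 2 gives

$$w=-b''\big(x-g(y,z)\big)\,g_y\not\equiv0.$$

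Suppose that $b''$ vanishes on an interval. A maximal such interval has a finite endpoint $c$, since $b''\not\equiv0$. Choose $(y_0,z)$ with $g_y\ne0$, and put $x=c+g(y_0,z)$. Then $w(x,\cdot,z)$ vanishes on an interval but not identically. By (4), this contradicts Assumption 3 for the true model. So the competitor satisfies Assumption 3 at this history, and Lemma 1(b) excludes Case 2 as before.

*Proof of Corollary 2.* The set of histories in the hypothesis is non-null, so it meets every set of full measure. It therefore suffices to contradict the defining property of an exceptional edge at any one history in that set.

**Type (i).** We first show that a regular box exists. If none does, then $f_x\nabla_zf\equiv0$. Near any point where $f_x\neq0$, the function $f$ then depends on $x$ alone. So for each $x$ and each $c\ne0$, the set $\{z:f_x(x,z)=c\}$ is both open and closed. Hence $f_x$ does not depend on $z$, and $f=\alpha(x)+\gamma(z)$. Since $\alpha'\not\equiv0$, the identity $f_x\nabla_zf\equiv0$ forces $\nabla\gamma\equiv0$. This contradicts the dependence of $f$ on its other parents.

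If a regular box contained a box with a normal form, then Lemma 2(b) followed by Lemma 2(a) would give a solution of (5) with $\xi$ nowhere zero. This is impossible for a shift-free $\kappa_i$.

**Type (ii).** The interaction $w_e$ does not involve $x_i$, and it is not identically zero by Lemma 1(a). Fix its other arguments so that it becomes a non-zero function $\alpha(x)$ of $x=x_j$. Linear dependence gives $w_{ji}(x,y)=\alpha(x)\beta(y)$. Near a point where $w_{ji}\neq0$, we then have $\kappa_i(y,s)=\tilde\alpha(s)\beta(y)$, with $\tilde\alpha$ smooth and nowhere zero. So (5) holds with $\xi=1/\tilde\alpha$ and $v=0$, a contradiction. ∎

## Appendix C. Details of the examples

### C.1 The noise law (6)

Differentiating the Gaussian log-density gives

$$\kappa=\sigma^{-2}e^s(1+s-y).$$

Its zero set is an oblique line, so Assumption 3 holds.

With $P=\xi'+\xi$, equation (5) reads

$$\big(P(s)-v'(y)\big)(1+s-y)+\xi(s)+v(y)=0.$$

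Applying $\partial_s\partial_y$ gives $P'+v''=0$, so $v''$ is constant. Applying $\partial_y^2$ then gives $3v''=0$. Hence $P$ and $v'$ are constants. Put $c=P-v'$. Applying $\partial_s$ gives $\xi'=-c$, so $\xi=P+c$ is constant. Therefore $c=0$ and $\xi=P=v'$. The equation reduces to $\xi+v=0$, so $v'=0$ and $\xi=0$. Thus $\kappa$ is shift-free.

For Assumption 5, let $\varphi$ be the standard Gaussian density. Then

$$\partial_y^mk(y\mid s)=\big(e^{s/2}/\sigma\big)^{m+1}\,\varphi^{(m)}\big((y-s)e^{s/2}/\sigma\big).$$

For $y$ in a compact set, this is bounded uniformly in $s\in\mathbb R$. Each marginal is a mixture of these kernels, so it is finite and smooth by dominated convergence.

### C.2 Each normal form gives a non-identifiable model

Let $L$ be the logistic function. Put $F=L(x)$, $B=L(y)$, $C=L(z)$ and $m_a=L(z-a)/8$ for $a=0,\dots,3$. Take

$$p(x,y,z)\propto\varphi(x)\varphi(y)\varphi(z)\,e^{\Theta},$$

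independently of the history, where $\Theta$ is one of

$$(F+B+C)^4,\qquad FBC,\qquad -\log(1-m_0-m_1F-m_2B-m_3FB).$$

These have the forms (E1), (E2) and (E3). In each case $\Theta$ and all its derivatives are bounded, and its three mixed second derivatives are positive.

The law of $y$ given $(x,z)$ depends on a scalar signal. In the three cases, the signal is

$$F+C,\qquad FC,\qquad \frac{m_2+m_3F}{1-m_0-m_1F},$$

with values in $(0,2)$, $(0,1)$ and $(0,1/3)$. The corresponding functions $\kappa$ are

$$12(s+B)^2B',\qquad B',\qquad \frac{B'}{(1-sB)^2},$$

and all are positive.

For the law of $x$ given $z$, take $z$ itself as the signal. Then

$$\partial_x\partial_z\log p(x,z)=\mathbb E[\Theta_{xz}\mid x,z]+\operatorname{Cov}(\Theta_x,\Theta_z\mid x,z)>0.$$

The covariance is non-negative because $\Theta_x$ and $\Theta_z$ both increase with $y$.

So the complete graph with order $(z,x,y)$ carries an admissible model. The same argument applies to the order $(z,y,x)$. The two models are equivalent, and they orient the edge between $x$ and $y$ in opposite directions. The head of that edge has two parents, so neither graph is a re-rooting of the other.
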